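# Attainable Accuracy of Deterministic MPPI Control with Finitely Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic model predictive path integral (MPPI) control shrinks its temperature and sampling covariance geometrically. With exact expectations it converges to a smooth, nondegenerate optimum. We ask where it ends up with $M$ independent samples per iteration. Almost surely it stalls at a suboptimal input. For a fixed unconstrained problem with a unique, smooth, nondegenerate minimizer and a continuous path cost bounded below, we determine how the number of correct digits of the limit grows as $M\to\infty$. The answer depends on the smallest eigenvalue of the Hessian of the path cost at the optimum. If this eigenvalue is negative, the growth is polynomial in $M$, and we identify the exponent for sufficiently fast shrinking. If it is zero, the number of digits is $\exp((\kappa+o(1))\sqrt M\log M)$ with an explicit $\kappa$. If it is positive, the number is $\exp(\Theta(M))$. Under the same assumptions, antithetic sampling gives exact convergence with a probability that tends to one as $M$ grows.

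## I. Introduction and Overview

Model predictive path integral (MPPI) control updates an input trajectory by a weighted average of random perturbations [3]. For a deterministic optimal control problem (OCP), this average is biased. Homburger, Messerer, Diehl, and Reuter [1] scale both the temperature and the covariance by $\beta^2$. They show that, in a smooth unconstrained setting, the bias is $\mathcal O(\beta^2)$ in the input and $\mathcal O(\beta^4)$ in the cost. The *deterministic MPPI* algorithm of [1], [2] therefore uses $\beta=\nu^j$ in iteration $j$, with a fixed $\nu\in(0,1)$. The analysis in [1] concerns exact expectations and expressly leaves out the Monte Carlo error.

Later work gives convergence results for the exact iteration with fixed covariance [4]. Sufficient sample sizes are known for one update [5], [6], and for finitely many iterations at a fixed temperature and covariance [7]. Wang et al. [8] describe premature freezing of deterministic MPPI and propose adaptive cooling, but their convergence theorem again concerns the infinite-sample mean. To our knowledge, the following question has not been studied: *if the sample size is fixed and the number of iterations is unlimited, how accurate does deterministic MPPI become?*

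### A. Contribution and Outline

The iterates have a limit, whose distance to the optimum we write as $\sigma_0\nu^L$. Here $\sigma_0$ is the initial sampling standard deviation, so $L$ counts correct digits in base $1/\nu$. We show that $L$ is almost surely finite for every sample size $M$.

Under Assumption 1 below, which includes a unique, smooth, nondegenerate minimizer, the following holds with probability tending to one as $M\to\infty$.

| Smallest eigenvalue of the path cost Hessian at the optimum | Correct digits $L$ |
|---|---|
| $-a<0$ | $M^{\Theta(1)}$, and $M^{1/a-1+o(1)}$ if $\nu\le 1/(1+\sqrt a)$ |
| zero | $\exp\big((\frac{\nu}{2\sqrt\rho}+o(1))\sqrt M\log M\big)$ |
| positive | $\exp(\Theta(M))$ |

The constant $\rho$ is given in (2). The Hessian of the *overall* cost is positive definite in all three cases, so the $\mathcal O(\beta^2)$ bound on the bias does not distinguish them. We also show that antithetic pairs prevent stalling with high probability and recover the orders of [1] at a fixed sample size.

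Section II states the problem and Section III the algorithm. Section IV proves the main theorem. Section V treats alternatives, Section VI gives examples, and Section VII summarizes.

### B. Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $x\cdot y$ for the inner product, $\Phi$ for the standard normal distribution function, and $\ell:=\log M$. A vector called $\xi$ has distribution $\mathcal N(0,I)$.

Asymptotic notation refers to $M\to\infty$, with the problem, the initial guess, $\sigma_0$, and $\nu$ fixed. An event holds *with high probability* (w.h.p.) if its probability tends to one in this limit. The constants $c,C>0$ may change between lines and depend neither on $M$ nor on the iteration index.

## II. Deterministic Optimal Control Problem

Consider the system $x_{k+1}=f(x_k,u_k)$ with a given initial state and inputs $U=(u_0,\dots,u_{N-1})\in\mathbb R^d$. The *path cost* $S(U)$ is the sum of the state-dependent stage costs and the terminal cost. The deterministic OCP is to minimize the overall cost
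$$J(U)=S(U)+\tfrac12|U|^2. \tag{1}$$
A constant positive definite input weight reduces to this form by a linear change of inputs.

**Assumption 1.** The function $S$ is continuous and bounded below. The cost $J$ has a unique global minimizer $U^\star$ and is $C^3$ near $U^\star$, and $H:=\nabla^2J(U^\star)\succ0$.

We define
$$A:=\nabla^2S(U^\star)=H-I,\qquad \rho:=\frac{\det(I+A)}{\sqrt{\det(I+2A)}}\quad\text{if }A\succeq0. \tag{2}$$
All eigenvalues of $A$ exceed $-1$. Assumption 1 also gives a $c_0\in(0,1)$ with
$$J(U)-J(U^\star)\ge\tfrac{c_0}{2}|U-U^\star|^2\quad\text{for all }U. \tag{3}$$
This follows from Taylor's theorem near $U^\star$, from (1) for large $U$, and from compactness in between.

## III. Deterministic MPPI with Finitely Many Samples

### A. The Algorithm

Fix $U_0\in\mathbb R^d$, $\sigma_0>0$, and $\nu\in(0,1)$. Put $\beta_j=\nu^j$ and $\sigma_j=\sigma_0\beta_j$. Iteration $j$ draws a fresh batch $\Xi_j=(\xi_j^1,\dots,\xi_j^M)$ of independent standard normal vectors and sets
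$$U_{j+1}=U_j+\sigma_j\sum_{m=1}^M\omega_j^m\xi_j^m,\qquad \omega_j^m\propto\exp\Big(-\frac{S(U_j+\sigma_j\xi_j^m)+\sigma_j\xi_j^m\cdot U_j}{\sigma_j^2}\Big), \tag{4}$$
with $\sum_m\omega_j^m=1$. This is [1, Algorithm 1], including its importance sampling correction, with temperature $\sigma_j^2$ and covariance $\sigma_j^2I$.

Let $X_j:=\max_m|\xi_j^m|$ and $T_j:=\sum_{i\ge0}\nu^iX_{j+i}$. For a generic batch we write $\Xi$ and $X$. Since $\mathbb E T_0<\infty$, the iterates converge almost surely to some $U_\infty$, and $|U_\infty-U_j|\le\sigma_jT_j$. We define $L\in\mathbb R\cup\{\infty\}$ by
$$|U_\infty-U^\star|=\sigma_0\nu^L.$$

The union bound gives $\mathbb P(X>t)\le C_\varepsilon Me^{-(1-\varepsilon)t^2/2}$ for every $\varepsilon>0$. Hence $\mathbb E(X-(1+\eta)\sqrt{2\ell})_+\to0$ for every $\eta>0$. It follows that, for every $\eta>0$,
$$T_0\le\frac{(1+\eta)\sqrt{2\ell}}{1-\nu}\quad\text{w.h.p.} \tag{5}$$

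### B. The Normalized Error

As in the theory of evolution strategies [9], we measure the error in units of the step size, $Z_j:=(U_j-U^\star)/\sigma_j$. With $\varphi_\sigma(y):=(J(U^\star+\sigma y)-J(U^\star))/\sigma^2$, the update (4) becomes
$$\nu Z_{j+1}=\sum_m\omega_j^m(Z_j+\xi_j^m),\qquad \omega_j^m\propto\exp\big(\tfrac12|\xi_j^m|^2-\varphi_{\sigma_j}(Z_j+\xi_j^m)\big). \tag{6}$$
Moreover,
$$\sigma_j(|Z_j|-T_j)\le|U_\infty-U^\star|\le\sigma_j(|Z_j|+T_j). \tag{7}$$
Thus, once $|Z_j|$ exceeds $T_j$, the remaining steps are too short to reach the optimum. Premature convergence is familiar from related methods, such as the cross-entropy method [11]. Here it is certain.

**Proposition 1.** *Let $S:\mathbb R^d\to\mathbb R$ be measurable, let $U^\star$ be any point, and let $M\ge1$. Put*
$$c_\nu:=-\log\Phi(-\sqrt\nu)-\sum_{i\ge1}\log\Phi\big((1-\sqrt\nu)\nu^{-i/2}\big)<\infty.$$
*Then, for all integers $k,n\ge1$,*
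$$\mathbb P(L>kn)\le(1-e^{-c_\nu M})^n+\mathbb P(T_0>\nu^{-k/2}-1). \tag{8}$$
*In particular, $U_\infty\ne U^\star$ almost surely.*

*Proof.* Given $Z_j$, choose a unit vector $e$ with $e\cdot Z_j\ge0$. With conditional probability at least $e^{-c_\nu M}$, all $m$ satisfy
$$e\cdot\xi_j^m\ge\sqrt\nu,\qquad e\cdot\xi_{j+i}^m\ge-(1-\sqrt\nu)\nu^{-i/2}\quad(1\le i<k).$$
Since (6) is a convex combination, induction then gives $e\cdot Z_{j+i}\ge\nu^{-i/2}$ for $1\le i\le k$.

Hence the first time $\tau$ with $|Z_\tau|\ge\nu^{-k/2}$ satisfies $\mathbb P(\tau>kn)\le(1-e^{-c_\nu M})^n$. As $\tau$ is a stopping time, $T_\tau$ has the law of $T_0$. If $T_\tau\le\nu^{-k/2}-1$, then (7) gives $L\le\tau$. This proves (8). The last claim follows by letting $n\to\infty$ and then $k\to\infty$. ∎

## IV. Investigation of the Final Suboptimality

Assumption 1 holds from now on. We first reduce the size of $L$ to an exit time problem. We then estimate the probabilities of single steps and combine them in Theorem 1. Finding an exit time from the most likely escape path is the idea of Freidlin and Wentzell [14]. Comparison with a quadratic model is used for evolution strategies with adaptive step size in [10].

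### A. Reduction to an Exit Time

We use the following consequence of the inequalities of von Bahr and Esseen [12] for $\alpha\le2$, and of Fuk and Nagaev [13] for $\alpha>2$.

**Lemma 1.** *Let $\alpha>1$ and $t>0$. If $V_1,\dots,V_M$ are i.i.d. and centered, with $\mathbb E|V_1|^\alpha\le K$, then*
$$\mathbb P\Big(\Big|\sum_mV_m\Big|>tM\Big)\le C(\alpha,K,t)\,M^{1-\alpha}.$$

Replacing $\varphi_\sigma(y)$ in (6) by $\frac12y^\top Hy$ gives the model update
$$F(z,\Xi):=\frac{\sum_mw_z(\xi^m)(z+\xi^m)}{\nu\sum_mw_z(\xi^m)},\qquad w_z(\xi):=\sqrt{\det H}\;e^{\frac12|\xi|^2-\frac12(z+\xi)^\top H(z+\xi)}.$$
For all $z$ we have $\mathbb Ew_z(\xi)=1$ and $\mathbb E[w_z(\xi)(z+\xi)]=0$. Moreover,
$$w_z(\xi)\le C\exp\big(-\tfrac12\xi^\top A\xi+C|\xi|\big)\quad\text{for }|z|\le1. \tag{9}$$

**Lemma 2.** *Let $j_1:=\lceil\ell^2\rceil$. The event*
$$\Omega_0:=\{|Z_{j_1}|\le1\text{ and }X_j\le\sigma_j^{-1/8}\text{ for all }j\ge j_1\}$$
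*holds w.h.p. For large $M$, on $\Omega_0$, every $j\ge j_1$ with $|Z_j|\le\ell$ satisfies*
$$|Z_{j+1}-F(Z_j,\Xi_j)|\le C\sigma_j(|Z_j|+X_j)^4\le1/M. \tag{10}$$

*Proof.* Put $\tilde w:=\exp(\frac12|\xi|^2-\varphi_\sigma(z+\xi))$, and choose $\alpha>1$ with $\alpha(1-c_0)<1$. By (3), the $\alpha$-th moments of $\tilde w$ and of $(z+\xi)\tilde w$ are bounded, uniformly in $\sigma$ and in bounded $z$. Their means are
$$(2\pi)^{-d/2}\int e^{-\varphi_\sigma(y)}dy\qquad\text{and}\qquad(2\pi)^{-d/2}\int ye^{-\varphi_\sigma(y)}dy.$$
These do not depend on $z$. By dominated convergence they tend to $(\det H)^{-1/2}$ and $0$ as $\sigma\to0$. Along $\sigma=\sigma_j$, the first is therefore bounded away from zero, and the quotient $m_j$ of the second by the first tends to zero.

Let $R:=\max\{|Z_0|,\ \frac12+\sup_j|m_j|/\nu\}$. If $|Z_j|\le R$, Lemma 1 applied to the numerator and denominator of (6) gives $|Z_{j+1}-m_j/\nu|\le\frac12$, except with conditional probability $CM^{1-\alpha}$. In particular $|Z_{j+1}|\le R$. A union bound over $j<j_1$ shows that $|Z_{j_1}|\le1$ w.h.p. By Markov's inequality,
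$$\sum_{j\ge j_1}\mathbb P(X_j>\sigma_j^{-1/8})\le CM\sum_{j\ge j_1}\sigma_j\to0.$$

For (10), Taylor's theorem shows that the logarithms of the true and model weights differ, up to a common constant, by at most $\Delta:=C\sigma_j(|Z_j|+X_j)^3\le1$. The normalized weights thus differ by factors in $[e^{-2\Delta},e^{2\Delta}]$, and the updates differ by at most $C\Delta X_j$. Finally, $C\sigma_j(|Z_j|+X_j)^4\le C\sigma_j^{1/2}\le1/M$ for large $M$. ∎

We now modify $Z$ so that the last bound in (10) always holds. Put $Y_{j_1}:=Z_{j_1}$ if $|Z_{j_1}|\le1$, and $Y_{j_1}:=0$ otherwise. Put $Y_{j+1}:=Z_{j+1}$ if this point is within $1/M$ of $F(Y_j,\Xi_j)$, and $Y_{j+1}:=F(Y_j,\Xi_j)$ otherwise. Then $Y_j$ depends only on the batches before $\Xi_j$, which we call the *past*, and
$$|Y_{j_1}|\le1,\qquad|Y_{j+1}-F(Y_j,\Xi_j)|\le1/M\quad(j\ge j_1). \tag{11}$$

**Lemma 3.**

*(a) Let $n_M\ge1$ be integers. If w.h.p. $|Y_j|\le\ell$ for all $j_1\le j\le j_1+n_M$, then $L\ge n_M$ w.h.p.*

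*(b) Fix $\eta>0$ and an integer $n\ge1$, and let $(1+\eta)\sqrt{2\ell}/(1-\nu)\le B\le\ell$. Suppose that, whenever $|Y_j|\le B$, the event $\max_{0\le i\le n}|Y_{j+i}|>B$ has probability at least $P_M>0$ given the past. Then $L\le j_1+n\lceil\ell/P_M\rceil$ w.h.p.*

*Proof.* On $\Omega_0$, the processes $Y$ and $Z$ agree from $j_1$ up to and including the first time at which $|Y_j|>\ell$.

For (a), (5) and (7) give $|U_\infty-U^\star|\le2\ell\,\sigma_{j_1+n_M}\le\sigma_{n_M}$ w.h.p.

For (b), the first time $\tau$ with $|Y_\tau|>B$ exceeds the stated bound with probability at most $e^{-\ell}$. By (5) with $\eta/2$ in place of $\eta$, we have $T_\tau\le B-1$ w.h.p. Then (7) gives $L\le\tau$. ∎

### B. Single Steps on the Scale $\sqrt{\log M}$

For $\zeta\in\mathbb R^d$, put $f_\zeta(\chi):=(\zeta+\chi)^\top H(\zeta+\chi)$. Let $b(\zeta)$ be the unique minimizer of $f_\zeta$ on the closed unit ball, and let $D(\zeta)$ be the minimum. We call $\chi$ a *move at* $\zeta$ if $\chi=b(\zeta)$, or if
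$$|\chi|>1\quad\text{and}\quad|\chi|^2-f_\zeta(\chi)>1-D(\zeta). \tag{12}$$
The first kind describes a typical batch, and the second a batch dominated by one outlier. The counting below is that of the random energy model [15].

**Lemma 4.** *Let $\chi$ be a move at $\zeta$ and let $\varepsilon>0$. There is a neighborhood $\mathcal U$ of $\zeta$ such that, for all large $M$ and all $z\in\sqrt{2\ell}\,\mathcal U$,*
$$\mathbb P\Big(\Big|\frac{F(z,\Xi)}{\sqrt{2\ell}}-\frac{\zeta+\chi}{\nu}\Big|<\varepsilon\Big)\ge M^{-(|\chi|^2-1)_+-\varepsilon}.$$

*Proof.* It suffices to prove the bound for large $M$ along every sequence $z/\sqrt{2\ell}=\zeta_M\to\zeta$. The scaled samples $\chi^m:=\xi^m/\sqrt{2\ell}$ have density $(\ell/\pi)^{d/2}M^{-|\cdot|^2}$. After division by $\sqrt{\det H}$, their weights are $M^{|\chi^m|^2-f_{\zeta_M}(\chi^m)}$. For fixed $\delta>0$, the following statements hold w.h.p.

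1. All $|\chi^m|\le1+\delta$.
2. The samples in a fixed compact set $\mathcal K$ have total weight at most $M^{1-\min_{\mathcal K}f_\zeta+\delta}$.
3. The total weight of the batch is at least $M^{1-D(\zeta)-\delta}$.

Statement 1 is the union bound, and statement 2 is Markov's inequality. For statement 3, take a closed ball inside the open unit ball on which $f_\zeta\le D(\zeta)+\delta/3$ and on which $|\cdot|^2$ varies by at most $\delta/3$. Let $t<1$ be the maximum of $|\cdot|^2$ there. The number of samples in this ball is binomial with mean at least $c\ell^{d/2}M^{1-t}$, so it exceeds $M^{1-t}$ w.h.p. Each of these samples has weight at least $M^{t-D(\zeta)-\delta}$.

Since $\delta$ is arbitrary, the total weight is $M^{1-D(\zeta)+o(1)}$ in probability. Fix any open neighborhood of $b(\zeta)$. On the part of $\{|\cdot|\le1+\delta\}$ outside it, uniqueness of the minimizer gives $f_\zeta\ge D(\zeta)+c$, with one $c>0$ for all small $\delta$. By statements 2 and 3, this part carries a vanishing share of the weight. Hence the weighted mean of the $\chi^m$ tends to $b(\zeta)$ in probability. This proves the claim for $\chi=b(\zeta)$.

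Now let $\chi$ satisfy (12). Take $\delta$ small and a small ball around $\chi$ that is disjoint from $\{|\cdot|\le1+\delta\}$. Consider the event that sample $m$ lies in this ball, while the other samples satisfy statement 1 and have total weight at most $M^{1-D(\zeta)+\delta}$. It has probability at least $M^{-|\chi|^2-\varepsilon}$. On it, by (12), sample $m$ carries a share $1-o(1)$ of the weight. These $M$ events are disjoint, and summing their probabilities gives the claim. ∎

### C. Single Steps for a Singular Semidefinite Hessian

In this subsection $A\succeq0$ is singular. The relevant length and exponent are
$$r:=M^{-1/4}\ell^{1/2},\qquad s:=Mr^2=\sqrt M\,\ell,\qquad\text{so that}\quad r\sqrt s=\ell.$$
Let $\Pi$ be the orthogonal projection onto $\ker A$. Decompose $z=p+q$ and $\xi=x+y$, where $p=\Pi z$ and $x=\Pi\xi$. Then
$$w_z(\xi)=e^{-p\cdot x-|p|^2/2}g_q(y),\qquad g_q(y):=w_q(y)\propto e^{-\frac12y^\top Ay-y\cdot Hq}. \tag{13}$$
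If $A=0$, then $g_q\equiv1$. In general, $g_q$ is uniformly bounded for bounded $q$. Therefore $w_z(\xi)\le Ce^{|z||\xi|}$ for $|z|\le1$. Gaussian integration gives
$$\mathbb Eg_q(y)=1,\qquad\mathbb Eg_q(y)^2=\rho\,e^{q^\top H(I+2A)^{-1}q}\ge\rho\ge1, \tag{14}$$
$$\mathbb E[w_0(\xi)^2\xi\xi^\top]=\rho(I+2A)^{-1}\preceq\rho I. \tag{15}$$

**Lemma 5.** *Fix $K>0$, $u\ge0$, and $\vartheta\in(0,\frac12)$. Uniformly in $|z|\le Kr$,*
$$\mathbb P\big(|z|X\le\vartheta\ell,\ |F(z,\Xi)|\ge ur-1/M\big)\le\exp\Big(-\Big(\frac{\nu^2u^2}{2\rho}-o(1)\Big)s\Big).$$

*Proof.* We may assume $u>0$. Put
$$\Psi(\xi):=w_z(\xi)(z+\xi)\mathbf 1\{|z||\xi|\le\vartheta\ell\},$$
and let $\theta\in\mathbb R^d$ satisfy $|\theta|=\mathcal O(r)$.

If $|\xi|\le1/r$, then $|\theta\cdot\Psi|\le C$. If $|\xi|>1/r$, then $|z+\xi|\le2r|\xi|^2$ for large $M$, and $w_z\le CM^\vartheta$ on the support of $\Psi$. In this case $|\theta\cdot\Psi|\le Cr^2M^\vartheta|\xi|^2$. Because $\vartheta<\frac12$, we have $r^2M^\vartheta\to0$. For large $M$ and all $\xi$, we thus obtain
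$$|\theta\cdot\Psi|\le C+|\xi|^2/8,\qquad|\Psi|\le Ce^{2|\xi|}. \tag{16}$$

The truncation removes only points with $|\xi|>1/r$, so $|\mathbb E\Psi|=o(r)$. By dominated convergence, $\mathbb E\Psi\Psi^\top$ tends to the matrix in (15), uniformly in $z$. The inequality $e^t\le1+t+t^2/2+|t|^3e^{|t|}$ and (16) now give
$$\log\mathbb Ee^{\theta\cdot\Psi}\le\rho|\theta|^2/2+o(r^2). \tag{17}$$

Fix a small $\varepsilon>0$. For $t\ge0$ we have $\mathbb Ee^{-tw_z}\le e^{-t+Ct^2}$. Hence $\sum_mw_z(\xi^m)\ge(1-\varepsilon)M$, except with probability $e^{-cM}$. Outside this exception, the event in the lemma implies
$$e\cdot\sum_m\Psi(\xi^m)\ge(1-3\varepsilon)\nu uMr$$
for some $e$ in a finite set of unit vectors that depends only on $\varepsilon$ and $d$. For each such $e$, Chernoff's bound with $\theta=(1-3\varepsilon)\nu ur\,e/\rho$ and (17) bound the probability by
$$\exp\Big(-\Big(\frac{(1-3\varepsilon)^2\nu^2u^2}{2\rho}-o(1)\Big)s\Big).$$
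Since $s=o(M)$ and $\varepsilon$ is arbitrary, the claim follows. ∎

The next lemma gives an escape in three steps. First, the whole batch drifts slightly in a direction of $\ker A$. This tilts the next weights enough for one outlier to amplify the error. A second, much more likely outlier completes the escape.

**Lemma 6.** *Fix $u>0$ and $\eta\in(0,\frac18)$, and put $v:=(\frac12+2\eta)/u$. The following bounds hold uniformly in $|z|\le\ell$, with $F=F(z,\Xi)$.*

*(a) If $|p|\le ur$, then $\mathbb P(|\Pi F|\ge ur+1/M)\ge\exp(-(\frac{\nu^2u^2}{2\rho}+o(1))s)$.*

*(b) If $ur\le|p|\le M^\eta r$, then $\mathbb P(|\Pi F|\ge2M^\eta r)\ge\exp(-(\frac{v^2}2+o(1))s)$.*

*(c) If $|p|\ge M^\eta r$, then $\mathbb P(|F|\ge2\ell)\ge\exp(-o(s))$.*

*Proof.* **Part (a).** Fix a small $\varepsilon>0$. We first construct functions $0\le h_q\le C$ with $\mathbb Eh_q(y)^2=1$ such that, w.h.p. and uniformly in $q$,
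$$\bar h:=\frac{\sum_mg_q(y^m)h_q(y^m)}{\sum_mg_q(y^m)}\ge\sqrt\rho-\varepsilon. \tag{18}$$

For large $q$, put $k:=|Hq|\ge|q|$ and $n:=-Hq/k$. Define $b_0>0$ by $\Phi(-b_0)=1/(4\rho)$, and take $h_q(y):=2\sqrt\rho\,\mathbf 1\{n\cdot y>b_0\}$. Use the unnormalized weights $e^{-y^\top Ay/2+kn\cdot y}$ from (13). The samples with $n\cdot y\le b_0$ have total weight at most $Me^{kb_0}$. W.h.p., at least $cM$ samples satisfy $n\cdot y\ge b_0+1$ and $|y|\le b_0+2$, and each of them has weight at least $ce^{k(b_0+1)}$. Hence there is a constant $Q$ such that, for $|q|>Q$, the samples with $n\cdot y>b_0$ carry at least half of the weight. This gives (18).

For $|q|\le Q$, take $h_q:=g_q/(\mathbb Eg_q^2)^{1/2}$. Then (18) follows from Chebyshev's inequality and (14).

Now fix a unit vector $e\in\ker A$ and put $t:=\nu(u+\varepsilon)r/(\sqrt\rho-\varepsilon)$. Let $\Xi^\pm$ be the batches with samples $\xi^m\pm th_q(y^m)e$. By (13), the shift changes each normalized weight by a factor $1+\mathcal O(r^2)$. On the event $X\le\ell$, which holds w.h.p., the normalized weights agree with $g_q(y^m)/\sum_ig_q(y^i)$ up to factors $1+\mathcal O(r\ell)$. Consequently,
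$$\nu\,e\cdot F(z,\Xi^\pm)=\nu\,e\cdot F(z,\Xi)\pm t\bar h+\mathcal O(r^2\ell).$$
By (18), w.h.p. at least one sign gives $|e\cdot F(z,\Xi^\pm)|\ge(u+\varepsilon/2)r$. So one fixed sign does this with probability at least $1/3$.

The log-likelihood ratio of the shifted law to the original law, evaluated at $\Xi^\pm$, is
$$\pm t\sum_mh_q(y^m)\,e\cdot x^m+\frac{t^2}2\sum_mh_q(y^m)^2.$$
It has mean $t^2M/2$ and variance $\mathcal O(s)$, so it is at most $t^2M/2+s^{3/4}$ w.h.p. A change of measure yields
$$\mathbb P\big(|e\cdot F(z,\Xi)|\ge(u+\varepsilon/2)r\big)\ge\tfrac14\exp\Big(-\frac{\nu^2(u+\varepsilon)^2}{2(\sqrt\rho-\varepsilon)^2}s-s^{3/4}\Big).$$
As $\varepsilon$ is arbitrary, this proves (a).

**Parts (b) and (c).** Put $e:=-p/|p|$ and $\bar x^m:=e\cdot x^m$. These variables are standard normal, mutually independent, and independent of the $y^m$. The normalized weights are $\omega^m\propto g_q(y^m)\exp(|p|\bar x^m)$. For $R>\ell$, consider the event
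$$g_q(y^1)=\max_mg_q(y^m),\qquad\bar x^1\ge R,\qquad\max_{m\ge2}|\bar x^m|\le\ell,\qquad\sum_{m\ge2}g_q(y^m)\bar x^m\ge0.$$
By exchangeability and symmetry, its probability is at least $\Phi(-R)/(3M)$ for large $M$.

Every real $t$ satisfies $t\exp(|p|t)\ge t$. On the event, therefore, $\sum_{m\ge2}\omega^m\bar x^m\ge0$. We obtain
$$\nu\,e\cdot F\ge\omega^1R-|p|,\qquad\omega^1\ge\tfrac12\min\big\{1,\ M^{-1}\exp(|p|(R-\ell))\big\}.$$

For (b), take $R=v\sqrt s=v\sqrt M\,r$. Then $|p|(R-\ell)\ge(\frac12+2\eta)\ell-o(1)$, so $\omega^1R\ge\frac v3M^{2\eta}r$. This is of larger order than $M^\eta r$, which proves (b).

For (c), take $R=M^{1/4}$. Then $|p|(R-\ell)\ge\ell$ for large $M$, so $\nu\,e\cdot F\ge\frac12M^{1/4}-\ell$. Since $R^2=o(s)$, this proves (c). ∎

### D. The Main Result

**Theorem 1.** *Let Assumption 1 hold. Fix any $U_0$, $\sigma_0>0$, $\nu\in(0,1)$, and $\varepsilon>0$. The following bounds hold with probability tending to one as $M\to\infty$.*

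*(i) If the smallest eigenvalue of $A$ is $-a<0$, then $M^{\gamma_--\varepsilon}\le L\le M^{\gamma_++\varepsilon}$, where*
$$\gamma_-:=\frac1a-1>0,\qquad\gamma_+:=\max\Big\{\frac1a,\frac{\nu^2}{(1-\nu)^2}\Big\}-1.$$
*The exponents coincide for $\nu\le1/(1+\sqrt a)$, and in particular for every $\nu\le\frac12$.*

*(ii) If $A\succeq0$ is singular, then, with $\kappa:=\nu/(2\sqrt\rho)$,*
$$e^{(\kappa-\varepsilon)\sqrt M\log M}\le L\le e^{(\kappa+\varepsilon)\sqrt M\log M}.$$

*(iii) If $A\succ0$, then $e^{cM}\le L\le e^{(c_\nu+\varepsilon)M}$ for some $c=c(A,\nu)>0$.*

*Proof.* We begin with the **definite case** (iii). By (9), $w_z(\xi)$ and $w_z(\xi)(z+\xi)$ are uniformly bounded for $|z|\le1$. Hoeffding's inequality gives $\mathbb P(|F(z,\Xi)|>\frac12)\le Ce^{-2cM}$ for these $z$. By (11) and a union bound, $Y$ stays in the unit ball for $\lceil e^{cM}\rceil$ steps w.h.p. Lemma 3(a) gives the lower bound. The upper bound follows from (5) and (8) with $k=\lceil\ell\rceil$ and $n=\lceil\ell e^{c_\nu M}\rceil$.

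Next we prove the **upper bound in the singular case** (ii). By Lemma 6 and (11), from any state with $|Y_j|\le\ell$, the process leaves this ball within three steps with probability at least
$$\exp\Big(-\Big(\frac{\nu^2u^2}{2\rho}+\frac{(\frac12+2\eta)^2}{2u^2}+o(1)\Big)s\Big).$$
The minimum over $u$ of the sum of the two fractions is $\nu(\frac12+2\eta)/\sqrt\rho$. Choose $\eta$ small and apply Lemma 3(b) with $B=\ell$.

For the **lower bound in the singular case**, fix $\vartheta\in(0,\frac12)$ and choose $K$ with $\nu^2K^2/(2\rho)>\kappa$. Define
$$G_j:=\{|Y_j|\le Kr,\ |Y_j|X_j\le\vartheta\ell\}.$$
The second moments of $w_z(\xi)$ and $w_z(\xi)(z+\xi)$ are bounded for $|z|\le1$. Chebyshev's inequality and (11) thus give $|Y_{j_1+1}|\le M^{-1/3}$ w.h.p. Hence $G_{j_1+1}$ holds w.h.p.

Fix $\delta>0$. If $G_j$ holds and $G_{j+1}$ fails, then either $|Y_{j+1}|>Kr$, or some $u\in\delta\mathbb Z\cap[0,K]$ satisfies
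$$ur\le|Y_{j+1}|\le(u+\delta)r\qquad\text{and}\qquad X_{j+1}>\frac{\vartheta\sqrt s}{u+\delta}.$$
Here $X_{j+1}$ is independent of $G_j$ and $Y_{j+1}$. Lemma 5, (11), and the tail bound for $X$ give $\mathbb P(G_j\setminus G_{j+1})\le e^{-(\kappa_\delta-o(1))s}$ uniformly in $j$, where
$$\kappa_\delta:=\min\Big\{\frac{\nu^2K^2}{2\rho},\ \inf_{u\ge0}\Big(\frac{\nu^2u^2}{2\rho}+\frac{\vartheta^2}{2(u+\delta)^2}\Big)\Big\}.$$
As $\delta\to0$, we have $\kappa_\delta\to\nu\vartheta/\sqrt\rho$. This is arbitrarily close to $\kappa$ for $\vartheta$ close to $\frac12$. A union bound over $\lceil e^{(\kappa-\varepsilon)s}\rceil$ steps and Lemma 3(a) complete (ii).

For the **lower bound with negative curvature** (i), take $1<\alpha<1/a$. Then $I+\alpha A\succ0$. By (9), the $\alpha$-th moments of $w_z(\xi)$ and $w_z(\xi)(z+\xi)$ are bounded for $|z|\le1$. Lemma 1 gives $\mathbb P(|F(z,\Xi)|>\frac12)\le CM^{1-\alpha}$. Take $\alpha$ close to $1/a$ and conclude as in case (iii).

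It remains to prove the **upper bound with negative curvature**. Fix $\eta>0$, and put $\bar B:=(1+\eta)/(1-\nu)$ and $B:=\bar B\sqrt{2\ell}$. Let $\Gamma(\zeta)$ be the infimum of all $\gamma>0$ with the following property. There are a neighborhood $\mathcal U$ of $\zeta$ and an integer $n$ such that, for all large $M$ and all $j\ge j_1$,
$$\mathbb P\Big(\max_{0\le i\le n}|Y_{j+i}|>B\ \Big|\ \text{past}\Big)\ge M^{-\gamma}\quad\text{on }\{Y_j\in\sqrt{2\ell}\,\mathcal U\}.$$
By definition, $\Gamma$ is upper semicontinuous and vanishes for $|\zeta|>\bar B$. Lemma 4 and (11) give
$$\Gamma(\zeta)\le(|\chi|^2-1)_++\Gamma\big((\zeta+\chi)/\nu\big)\quad\text{for every move }\chi\text{ at }\zeta. \tag{19}$$
In particular, $\Gamma$ does not decrease along the *free orbit* $\zeta\mapsto(\zeta+b(\zeta))/\nu$. We bound $\Gamma$ in three steps.

*The origin.* Let $e$ be a unit vector with $Ae=-ae$. Since $D(0)=0$, the point $te$ satisfies (12) at $\zeta=0$ whenever $at^2>1$. If also $t>\nu\bar B$, then (19) gives $\Gamma(0)\le t^2-1$. Thus
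$$\Gamma(0)\le\max\{1/a,\ \nu^2\bar B^2\}-1. \tag{20}$$

*Eigenvectors.* Let $e$ be any unit eigenvector of $H$, and let $t\ge0$. The optimality conditions give $b(te)=-\min\{t,1\}e$, so the free orbit acts by $t\mapsto(t-1)_+/\nu$. Put $t_*:=1/(1-\nu)$. The orbit reaches $0$ if $t<t_*$ and is unbounded if $t>t_*$. In both cases $\Gamma(te)\le\Gamma(0)$.

At $t_*e$, the point $-(1+\delta)e$ satisfies (12) for small $\delta>0$, and it leads to $(t_*-\delta/\nu)e$. Letting $\delta\to0$ in (19) gives $\Gamma(t_*e)\le\Gamma(0)$ as well.

*General points.* We claim that $\Gamma(\zeta)\le\Gamma(0)$ for every $\zeta$. This is clear if the free orbit $(\zeta_i)$ of $\zeta$ is unbounded. It is also clear if the orbit meets the closed unit ball, because its next point is then $0$.

Otherwise, the optimality conditions give $H(\zeta_i+b(\zeta_i))+\mu_ib(\zeta_i)=0$ with $|b(\zeta_i)|=1$ and $0<\mu_i\le C$. Therefore
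$$\zeta_{i+1}=\nu^{-1}\mu_i(H+\mu_iI)^{-1}\zeta_i.$$
Let $h$ be the smallest eigenvalue of $H$ in whose eigenspace $\zeta$ has a nonzero component. Relative to this component, the component of an eigenvalue $h'>h$ is multiplied in each step by
$$\frac{h+\mu_i}{h'+\mu_i}\le\frac{h+C}{h'+C}<1.$$
The bounded orbit thus has a subsequence converging to an eigenvector $\bar\zeta$. Monotonicity along the orbit and upper semicontinuity give $\Gamma(\zeta)\le\Gamma(\bar\zeta)\le\Gamma(0)$.

Finally, fix $\gamma>\Gamma(0)$ and cover $\{|\zeta|\le\bar B\}$ by finitely many neighborhoods from the definition of $\Gamma$. This verifies the hypothesis of Lemma 3(b) with $P_M=M^{-\gamma}$. By (20), the upper bound follows on choosing $\eta$ small and $\gamma$ close to $\Gamma(0)$. ∎

**Corollary 1.1.** *Under Assumption 1, let $n\to\infty$ and $M=M(n)\to\infty$, and fix a small $\varepsilon>0$. The probability that $|U_\infty-U^\star|\le\sigma_0\nu^n$ tends to one if $M\ge M_+$ and to zero if $M\le M_-$. In the three cases of Theorem 1,*
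$$\text{(i) }M_\pm=n^{1/\gamma_\mp\pm\varepsilon},\qquad\text{(ii) }M_\pm=(1\pm\varepsilon)\frac{\rho}{\nu^2}\Big(\frac{\log n}{\log\log n}\Big)^2,\qquad\text{(iii) }M_\pm=C_\pm\log n,$$
*with suitable constants $0<C_-<C_+$.*

*Proof.* The event is $\{L\ge n\}$. The bounds of Theorem 1 increase with $M$, so it suffices to substitute $M_\pm$ and use a smaller $\varepsilon$ in the theorem. In case (ii), note that $\log M_\pm\sim2\log\log n$. ∎

By (3) and Taylor's theorem, the final cost gap $J(U_\infty)-J(U^\star)$ is w.h.p. within constant factors of $\nu^{2L}$. The same three regimes therefore describe the cost.

## V. Alternatives and Computational Effort

A first alternative is to **inflate the sampling covariance**, a standard device in importance sampling that is used for MPPI in [16]. Suppose we sample with covariance $\theta\sigma_j^2I$, where $\theta>1$, and use the exact importance weights for the unchanged target density proportional to $e^{-J/\sigma_j^2}$. By (6), this is iteration (4) for the cost $\theta J$ with initial standard deviation $\sqrt\theta\,\sigma_0$. Its path cost $\theta S+\frac{\theta-1}2|U|^2$ satisfies Assumption 1 and has Hessian $\theta H-I$ at $U^\star$. Case (iii) thus applies once $\theta H\succ I$. In the singular case, every $\theta>1$ suffices. By Proposition 1, however, the algorithm still stalls.

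A second alternative is **antithetic sampling** [17], known as mirrored sampling in evolution strategies [18]. Let $M$ be even, and let each batch consist of $M/2$ independent standard normal vectors and their negatives. The rest of (4) is unchanged. Then $F(0,\Xi)=0$ for every batch, so the sampling error of the model vanishes at the optimum.

**Theorem 2.** *Let Assumption 1 hold, fix any $U_0$, $\sigma_0>0$, and $\nu\in(0,1)$, and use antithetic batches. There are events $\Omega_M$, with $\mathbb P(\Omega_M)\to1$ as $M\to\infty$, on which $U_\infty=U^\star$. For all large even $M$ and all $j\ge2\lceil\ell^2\rceil$,*
$$\big(\mathbb E[\mathbf 1_{\Omega_M}|U_j-U^\star|^2]\big)^{1/2}\le C\ell^2\beta_j^2,\qquad\mathbb E\big[\mathbf 1_{\Omega_M}(J(U_j)-J(U^\star))\big]\le C\ell^4\beta_j^4.$$

*Proof.* Lemma 2 remains valid. In its proof, apply Lemma 1 to the $M/2$ independent pair averages, which have the same means and no larger absolute moments.

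Let $\widehat\Sigma(z)$ be the covariance of the batch under the normalized weights $w_z$. Differentiation gives $\nu\,\partial F/\partial z=I-\widehat\Sigma(z)H$. Since $w_0$ is even, $F(0,\Xi)=0$. Hence, for $|z|\le1$,
$$|F(z,\Xi)|\le\Lambda|z|,\qquad\Lambda:=\nu^{-1}\sup_{|z'|\le1}\|I-\widehat\Sigma(z')H\|.$$

We show that $\delta_M:=(\mathbb E\Lambda^2)^{1/2}\to0$. Put $w_+:=\sup_{|z|\le1}w_z$ and $w_-:=\min\{1,\inf_{|z|\le1}w_z\}>0$. By (9) and $H\succ0$, the product of $w_+$ with any polynomial is integrable. The uniform law of large numbers gives $\widehat\Sigma(z)\to H^{-1}$ uniformly on the unit ball. Thus $\Lambda\to0$ in probability.

By Hoeffding's inequality for the pairs, $\sum_mw_-(\xi^m)\ge cM$ except with probability $e^{-cM}$. When this bound holds, Jensen's inequality gives
$$\Lambda^4\le C\Big(1+\frac1M\sum_mw_+(\xi^m)|\xi^m|^8\Big),$$
which has bounded expectation. On the exceptional event, use $\Lambda^4\le C(1+X^8)$, the bound $\mathbb EX^{16}\le CM$, and the Cauchy–Schwarz inequality. So $\mathbb E\Lambda^4$ is bounded, and $\delta_M\to0$.

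Let $\Lambda_j$ be the value of $\Lambda$ for the batch $\Xi_j$. Define
$$R_{j_1}:=1,\qquad R_{j+1}:=\Lambda_jR_j+C\sigma_j(1+X_j)^4,$$
with $C$ from (10). The variables $\Lambda_j$ and $R_j$ are independent, and $\mathbb E(1+X)^8\le C\ell^4$. In the $L^2$ norm, therefore, $\|R_{j+1}\|_2\le\delta_M\|R_j\|_2+C\ell^2\sigma_j$. Once $\delta_M\le\nu^2$, this yields
$$\|R_j\|_2\le\delta_M^{\,j-j_1}+C\ell^2\sigma_j. \tag{21}$$

The sum of the right-hand side over $j>j_1$ tends to zero. By Markov's inequality, the event $\Omega_M:=\Omega_0\cap\{R_j\le1\text{ for all }j\ge j_1\}$ holds w.h.p. On it, induction with (10) gives $|Z_j|\le R_j\le1$ for all $j\ge j_1$, so $U_j\to U^\star$.

For $j\ge2j_1$ we have $\delta_M^{\,j-j_1}\le\nu^j$. Multiplying (21) by $\sigma_j$ gives the first bound. The second follows from $J(U)-J(U^\star)\le C|U-U^\star|^2$ near $U^\star$. ∎

Regarding **computational effort**, neither alternative needs additional rollouts per iteration. The closest finite-sample result for iterated MPPI is [7, Corollary 7]. There, with a fixed temperature and covariance and no correction term, a batch size of order $\epsilon^{-d}$ suffices for accuracy $\epsilon$, apart from a factor for the number of iterations and the confidence. That paper names the scaling of [1] as a direction for future work.

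For this scaling, Corollary 1.1 with $n\asymp\log(1/\epsilon)$ gives both sufficient and necessary batch sizes. They are at most polynomial in $\log(1/\epsilon)$, and of order $\log\log(1/\epsilon)$ if $A\succ0$. On the other hand, the bounds of [7] are nonasymptotic and need less smoothness. A discrete relative of case (iii) is the logarithmic threshold for the offspring number of the $(1,\lambda)$ evolutionary algorithm [19].

## VI. Examples

Both examples use the integrator $x^+=x+u$ and are direct applications of Theorem 1.

A) Take $N=1$, $x_0=0$, and the terminal cost $a(1+\cos x)$ with $a\in(0,1)$. The overall cost $J(u)=a(1+\cos u)+u^2/2$ is even and strongly convex. The infinite-sample MPPI solution is therefore exactly optimal for every $\beta$. Nevertheless, $A=-a$. For $a=4/5$ and $\nu=1/2$, the limit has only $M^{1/4+o(1)}$ correct digits.

B) Take the terminal cost $x^2/2$ and no running state cost. Then $A$ is the $N\times N$ matrix of ones. For $N=1$, the number of correct digits is exponential in $M$. For $N\ge2$, the matrix is singular and $\rho=(1+N)/\sqrt{1+2N}$. Hence
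$$\frac{\log L}{\sqrt M\log M}\to\frac{\nu\,(1+2N)^{1/4}}{2\sqrt{1+N}}\quad\text{in probability.}$$
Adding any positive multiple of $x^2$ to the stage cost makes $A$ positive definite and restores exponential growth.

## VII. Summary

With a fixed number of independent samples, deterministic MPPI almost surely converges to a suboptimal input. Under Assumption 1, its number of correct digits is polynomial, stretched exponential, or exponential in the sample size. The regime is set by the sign of the smallest eigenvalue of the path cost Hessian at the optimum. Antithetic pairs give exact convergence with probability tending to one as the sample size grows.

We have not identified the exact polynomial exponent for $\nu>1/(1+\sqrt a)$, nor the exact constant in the exponential regime. Theorems 1 and 2 are asymptotic for a fixed problem and make no claim of uniformity in the horizon.
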